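# A Sharp Label Threshold for Learning with Diverse Base Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and Long studied learning from a pool of $n$ base classifiers in which an unknown set of $k$ make independent errors, each with advantage at least $\gamma$, while the rest are arbitrary. We determine the best error exponent attainable in this model with few labels. Fix $\gamma$ and $\eta$, and let $k^2/n$ exceed a large constant times $\log(2n/k)$. We give an explicit $\Gamma=\Theta(k^2/n)$ such that unlabeled data and $O(n/k)$ label queries suffice for error $\epsilon=e^{-(1-\eta)\Gamma}$, whereas error $e^{-(1+\eta)\Gamma}$ requires $e^{\Omega(\Gamma)}$ queries. The algorithm runs in time $(1/\epsilon)^{O(\log(2n/k))}$. When $k/n$ is constant, it is polynomial in $1/\epsilon$, and the number of labels needed jumps at the threshold from a constant to an exponential in $n$.

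## 1 Introduction

Voting methods build an accurate classifier out of many inaccurate ones. Their success is often explained by the margin of the vote [19]. An older explanation is diversity: voters who err independently are unlikely to err together.

Dasgupta and Long [7] turned the second explanation into a learning model. The learner has a pool $H$ of $n$ base classifiers. An unknown subset $H^*$ of $k$ of them have mutually independent errors, and each is correct with probability at least $\frac12+\gamma$. The others may depend in any way on the label, on each other, and on $H^*$. A learner who knew $H^*$ would get error $e^{-2\gamma^2k}$ by voting. Dasgupta and Long showed that, for constant $\gamma$, Boost-by-Majority [9] gets error $e^{-\Omega(k)}+\epsilon$ from $O(k^{3/2}\log(nk)/\epsilon)$ labeled examples.

They also observed that their proof uses diversity only to produce a vote with a large margin. So it remains to ask what diversity gives a learner that a margin does not.

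In this paper, we show that diversity can replace almost all of the labels, and we find exactly how far this goes. There is an exponent $\Gamma$, defined in (4) below, with the following property. If $\gamma$ and $\eta$ are constants and $k^2/n$ is at least a large constant times $\ln(2n/k)$, then

$$
\begin{aligned}
&\text{error } e^{-(1-\eta)\Gamma} \text{ is attainable with } O(n/k) \text{ labels, and}\\
&\text{error } e^{-(1+\eta)\Gamma} \text{ requires } e^{\Omega(\Gamma)} \text{ labels.}
\end{aligned}\tag{1}
$$

The condition holds whenever $k$ is at least a large constant times $\sqrt{n\ln n}$, so $H^*$ may be a vanishing fraction of the pool. The exponent satisfies

$$
2\gamma^2k'\le\Gamma\le\frac{2\gamma^2k'}{1-4\gamma^2},\qquad\text{where } k'=\frac{4k^2}{(\sqrt n+\sqrt k)^2}.\tag{2}
$$

Thus, for small $\gamma$, a learner with few labels gets as much from $k$ hidden independent voters as from $k'$ known ones. If half of the pool is independent, then $k'\approx0.34\,n$, and the number of labels does not depend on $n$.

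We also show that the order $n/k$ in (1) cannot be lowered. When $k=o(n)$, an error $\epsilon=e^{-\Theta(k)}$, as sought in [7], requires $\epsilon^{-1+o(1)}$ labels, so in that range the supervised bound is nearly optimal even among active learners. Finally, a large margin alone gives no savings like those in (1).

The idea that independence can stand in for labels goes back to Dawid and Skene [8], and is also the basis of co-training [2]. Gao, Lu and Zhou [11] found the exact error exponent when all voters are independent; our exponent agrees with theirs when $k=n$ and the accuracies are equal. Kleindessner and Awasthi [15] and Ma and Olshevsky [17] estimate the accuracies of voters when a minority are adversarial.

The closest earlier work that we know is by Steinhardt, Valiant and Charikar [21]. They allow a colluding majority that sees the reliable answers, and they use a few trusted ratings. Their setting includes sparse, real-valued ratings, which we do not treat. Their bounds on the trusted ratings and on the work per rater grow polynomially with $1/\epsilon$. In (1), the error is exponentially small, and the number of labels depends on $n$ and $k$ only through their ratio. To our knowledge, the optimal exponent with few labels has not been determined before.

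Our algorithm uses unlabeled data to form a short list of classifiers and then uses labels to choose from it, as in list-decodable learning [1, 4]. A familiar overlap argument (compare [20]) suggests the scale $k^2/n$. Among many more than $n/k$ sets of size $k$, two share nearly $k^2/n$ members. If both sets are diverse, possibly for different labelings, then a vote over the shared members predicts both labelings, so the labelings are close.

For weak classifiers, this argument loses a factor of almost four in the exponent when $k/n$ is small. It also requires a search over sets of size $k$. To get the right exponent, we compare one candidate with many others at once. To avoid the search, we use a semidefinite relaxation, as has been done for semi-random cliques [3]. A solution of the relaxation need not describe an actual set, but we show that the intersections of solutions for distant candidates behave like actual random sets.

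## 2 Preliminaries

### 2.1 The main model

Let $\mathcal X$ be a countable domain, let $h_1,\dots,h_n:\mathcal X\to\{-1,1\}$ be the base classifiers, and let $\mathbb P$ be a distribution on $\mathcal X\times\{-1,1\}$. Call the pool *$(k,\gamma)$-diverse* if there is a set $S^*\subseteq[n]$ of size $k$ such that the variables $yh_i(x)$, $i\in S^*$, are mutually independent and each equals $1$ with probability at least $\frac12+\gamma$. This is the assumption of [7].

The learner knows $k$ and $\gamma$. It sees the points $x$ of independent examples $(x,y)$, and may ask for their labels adaptively, subject to a fixed budget. The error of its output $f$ is $\mathbb P(f(x)\ne y)$. In running times, we charge unit cost for evaluating a base classifier and for arithmetic with the real constants in the algorithm.

We say that *error $\epsilon$ requires $d$ labels* if every learner that attains error at most $\epsilon$ with probability at least $1/2$, on all $(k,\gamma)$-diverse pools of size $n$, has a budget of at least $d$. Our lower bounds hold even if the learner knows the distribution of $x$ and may query any point.

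### 2.2 Likelihood ratios and the exponent

Throughout, $0<\gamma<1/2$, and
$$\mu=2\gamma,\qquad a=\operatorname{artanh}\mu,\qquad t=k^2/n.$$
For $b\in[-\mu,\mu]$, let $P_b$ be the distribution on $\{-1,1\}$ with mean $b$. Define
$$
\ell_b(z)=\ln\frac{1+bz}{1+\mu z},\qquad D(b)=\mathbf E_{z\sim P_b}\,\ell_b(z),\qquad I=D(0)=-\tfrac12\ln(1-\mu^2).
$$
We have $D(\mu)=0$, $D'(b)=\operatorname{artanh}b-a\le0$, and $D''(b)=1/(1-b^2)$. Comparing power series gives $D(-\mu)=2\mu a\le4I$. Hence, for $z=\pm1$,
$$
\frac{(\mu-b)^2}2\le D(b)\le4I,\qquad \ell_b(z)=D(b)+D'(b)(z-b),\qquad |\ell_b(z)-\ell_{b'}(z)|\le\frac{|b-b'|}{1-\mu}.\tag{3}
$$

The exponent is
$$
\Gamma=\min_{p,b}\ \max\Big\{\sum_{i=1}^np_iD(-b_i),\ \sum_{i=1}^np_i^2D(b_i)\Big\},\tag{4}
$$
where the minimum is over $p\in[0,1]^n$ with $\sum_ip_i=k$ and $b\in[-\mu,\mu]^n$.

To interpret (4), imagine many possible diverse sets, each containing $i$ with probability $p_i$. Consider a region on which $h_i$ has mean $b_i$, and on which one set's labeling is $-1$ while all the others are $+1$. The first sum measures how unlikely the region looks to the dissenting set. The second measures how unlikely it looks to another set, through the members that the two share.

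### 2.3 The algorithm

Given $\eta\in(0,1)$, set
$$
\xi=\frac\eta{100},\qquad C_\eta=\frac1\xi\Big(\frac6{\xi^4}\Big)^{\lceil5/\xi^4\rceil},\qquad N=\Big\lceil\frac{C_\eta n}k\Big\rceil,\qquad m=\Big\lceil\frac{8a^2}{I\xi^2}\Big\rceil,
$$
$$
s=\lfloor4t\rfloor,\qquad \tau=(1-70\xi)\Gamma,\qquad \kappa=4e^{-\tau},\qquad \rho=(m+1)N^{m+1}\kappa.
$$
We assume $t\ge1$. Let $G\subseteq[-\mu,\mu]$ be a grid of constant size that contains $0$ and $\mu$ and comes within $\xi I(1-\mu)/(4m)$ of every point of the interval.

- Draw $u=\lceil e^{(1-\xi)\Gamma}\rceil$ unlabeled points, and let $\hat{\mathbb P}$ be their empirical distribution.
- The *candidates* are the majority votes of $\lceil\Gamma/I\rceil$ distinct base classifiers, with ties broken toward $1$. A set $T\subseteq[n]$ with $|T|\le2ms$ *supports* a candidate $f$ if
$$\hat{\mathbb P}\Big(\sum_{i\in T}\ell_{b_i}\big(f(x)h_i(x)\big)>\tau\Big)\le\kappa\quad\text{for every } b\in G^T.$$
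- A *certificate* for $f$ is a real function $Y$ on the sets of size at most $2ms$ such that
  - $Y(\emptyset)=1$, and $Y(T)=0$ unless $T$ supports $f$;
  - the matrix $(Y(T\cup T'))_{|T|,|T'|\le ms}$ is positive semidefinite;
  - the *value* $\sum_iY(\{i\})$ is at most $k$.
- For each candidate $f$, find a certificate $Y_f$ whose value is within $\xi t$ of the largest possible. Keep $f$ if this value is at least $k-\xi t$.
- Greedily choose a maximal list $L$ of kept candidates such that $\hat{\mathbb P}(f\ne g)>\rho$ for all distinct $f,g\in L$.
- Go through $u'=\lceil e^{(1-72\xi)\Gamma}\rceil$ fresh points. Whenever the surviving members of $L$ disagree, ask for the label and delete those that are wrong. Output any survivor, or any rule if $L$ is empty.

The certificates form a Lasserre relaxation (see [16]). The last step is the selective sampling rule of Cohn, Atlas and Ladner [5]. Since $\ell_\mu=0$, every subset of a supporting set is supporting.

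### 2.4 Main results

**Theorem 1.** *Fix $\gamma\in(0,1/2)$ and $\eta\in(0,1)$. There is a constant $C$ such that the following holds whenever $k^2/n\ge C\ln(2n/k)$. The algorithm draws at most $e^\Gamma$ points, asks for at most $C_\eta n/k$ labels, and runs in time $(2n/k)^{O(\Gamma)}$. On every $(k,\gamma)$-diverse pool, with probability at least $9/10$, its output has error at most $e^{-(1-\eta)\Gamma}$.*

**Theorem 2.** *Fix $\gamma\in(0,1/2)$ and $\eta\in(0,1)$. There are constants $c,C>0$ such that, whenever $k^2/n\ge C$, error $e^{-(1+\eta)\Gamma}$ requires $e^{c\Gamma}$ labels.*

The constant $C_\eta$ depends only on $\eta$. All other constants may also depend on $\gamma$.

## 3 Some Lemmas

The goal of this section is to show that $|L|<N$. This holds for every pool and every sample, and diversity plays no part in the proof.

**Lemma 1.** $It\le\Gamma\le\min\{Ik,4It\}$. *Moreover, any minimizer in (4) has $I\sum_ip_i^2\le\Gamma$.*

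*Proof.* Convexity gives $D(b)+D(-b)\ge2I$. Since $p_i\ge p_i^2$, the average of the two sums in (4) is at least $I\sum_ip_i^2\ge It$. For the upper bounds, take all $p_i=k/n$, and take either all $b_i=0$ or all $b_i=-\mu$. □

For $\theta,p\in[0,1]$, define
$$\phi_\theta(p)=\min_{b\in[-\mu,\mu]}\ \{\theta D(-b)+(1-\theta)pD(b)\}.$$
We apply $\phi_\theta$ to vectors coordinatewise.

**Lemma 2.**

*(i) For $\theta>0$, we have $\phi_\theta(0)=0$, $0\le\phi_\theta'\le4I$ and $|\phi_\theta''|\le4a^2/\theta$.*

*(ii) For $\theta>0$, the minimizer $b$ satisfies $\theta\ell_{-b}(-z)+(1-\theta)p\,\ell_b(z)=\phi_\theta(p)$ for both $z=1$ and $z=-1$.*

*(iii) If $p\in[0,1]^n$ and $k-\xi t\le\sum_ip_i\le k$, then there is a $\theta\in[\xi,1]$ with $\langle p,\phi_\theta(p)\rangle\ge(1-9\xi)\Gamma$.*

*Proof.* Let $\omega=(1-\theta)p/(\theta+(1-\theta)p)$. The derivative of the objective in $b$ is
$$\theta(\operatorname{artanh}b+a)+(1-\theta)p(\operatorname{artanh}b-a),$$
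which vanishes at $b_\omega=\tanh(a(2\omega-1))$. By (3), the left side of (ii) equals $\phi_\theta(p)$ plus this derivative times $z-b$. This proves (ii).

Put $\Delta(\omega)=D(b_\omega)$. Then
$$
\phi_\theta'(p)=(1-\theta)\Delta(\omega),\qquad \Delta'(\omega)=-4a^2(1-\omega)(1-b_\omega^2),\qquad 0\le\frac{d\omega}{dp}\le\frac1\theta.\tag{5}
$$
Together with $D(\mu)=0$, this proves (i).

For (iii), increase coordinates of $p$ to obtain $p'\in[0,1]^n$ with sum $k$. By the minimax theorem, some $\theta'\in[0,1]$ satisfies
$$
\langle p',\phi_{\theta'}(p')\rangle=\min_b\max\Big\{\sum_ip_i'D(-b_i),\ \sum_i(p_i')^2D(b_i)\Big\}\ge\Gamma.
$$
Let $\theta=\xi+(1-\xi)\theta'$, so that $\phi_\theta\ge(1-\xi)\phi_{\theta'}$. The function $p\mapsto p\phi_\theta(p)$ is $8I$-Lipschitz on $[0,1]$. Returning from $p'$ to $p$ therefore loses at most $8I\xi t\le8\xi\Gamma$. □

For $f\in L$, let $p^f_i=Y_f(\{i\})$. The principal minor indexed by $\emptyset$ and $\{i\}$ shows that $p_i^f\in[0,1]$. For nonempty $A\subseteq L$, let $p^A$ be the average of the vectors $p^f$ with $f\in A$.

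The next lemma turns certificates into actual sets. It uses the known fact that a Lasserre solution whose high moments vanish is a true distribution [14, 16].

**Lemma 3.** *Let $f\in L$, and let $g_1,\dots,g_m\in L\setminus\{f\}$, with repetitions allowed. There are random sets $T_1,\dots,T_m$, each of size at most $s$, such that*

- *each $T_l$ supports $g_l$, and $T_1\cup\dots\cup T_m$ supports $f$;*
- *for each $i$, the vector $(\mathbf 1[i\in T_l])_{l\le m}$ is distributed as $(X_0X_l)_{l\le m}$, where $X_0,X_1,\dots,X_m$ are independent Bernoulli variables with means $p_i^f,p_i^{g_1},\dots,p_i^{g_m}$.*

*Proof.* We first show that no set $T$ with $|T|>s$ supports both $f$ and $g_l$. Since $\ell_0(z)+\ell_0(-z)=2I$, at every point where $f\ne g_l$ we have
$$\sum_{i\in T}\ell_0(fh_i)+\sum_{i\in T}\ell_0(g_lh_i)=2I|T|>8It>2\tau.$$
If $T$ supported both, then $\hat{\mathbb P}(f\ne g_l)\le2\kappa\le\rho$, contrary to the choice of $L$.

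View a tuple $\mathbf T=(T_1,\dots,T_m)$ as a subset of $[n]\times[m]$. Define
$$Z(\mathbf T)=Y_f(T_1\cup\dots\cup T_m)\prod_lY_{g_l}(T_l)$$
if all $|T_l|\le2s$, and $Z(\mathbf T)=0$ otherwise. If $Z(\mathbf T)\ne0$, then $\mathbf T$ has the first property in the lemma. In that case each $T_l$ supports both $f$ and $g_l$, so $|T_l|\le s$.

The matrix $(Z(\mathbf T\cup\mathbf T'))$, indexed by all tuples, therefore vanishes outside the block where all $|T_l|,|T_l'|\le s$. On that block it is the entrywise product of $m+1$ positive semidefinite matrices. So the whole matrix is positive semidefinite.

By Möbius inversion, write $Z(\mathbf T)=\sum_{\mathbf U\supseteq\mathbf T}\pi(\mathbf U)$. The matrix then equals $J\operatorname{diag}(\pi)J^\top$, where $J(\mathbf T,\mathbf U)=\mathbf 1[\mathbf T\subseteq\mathbf U]$ is invertible. Hence $\pi\ge0$, and $\pi$ is a probability distribution because $Z(\emptyset)=1$.

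Draw the tuple from $\pi$. Since $\pi\le Z$, the first property always holds. For nonempty $A\subseteq[m]$, the probability that $i\in T_l$ for all $l\in A$ is $p_i^f\prod_{l\in A}p_i^{g_l}$. These moments determine the distribution in the second property. □

Taking all $g_l=g$ gives $\langle p^f,p^g\rangle=\mathbf E|T_1|\le4t$ for distinct $f,g\in L$. Also $\|p^f\|^2\le k$. Thus, for $f\in A\subseteq L$,
$$
\langle p^f,p^A\rangle\le4t+\frac k{|A|},\qquad \|p^A\|^2\le4t+\frac k{|A|}.\tag{6}
$$

Next we show that a candidate can rarely disagree with a whole group that it overlaps heavily. The sampling step is Maurey's argument [18].

**Lemma 4.** *Fix $\theta\in[\xi,1]$ and $V\subseteq L$ with $|V|\le N$. Call a point $x$ costly if there are $f\in V$ and a nonempty $B\subseteq V$ such that $g(x)\ne f(x)$ for all $g\in B$ and*
$$\langle p^f,\phi_\theta(p^B)\rangle\ge\tau+3\xi\Gamma.$$
*Then $\hat{\mathbb P}(x\text{ is costly})\le\rho$.*

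*Proof.* Call a tuple $(f,g_1,\dots,g_m)\in V^{m+1}$ *tied* if there are sets $T_l$ of size at most $s$, with the first property of Lemma 3, such that the counts $n_i=|\{l:i\in T_l\}|$ satisfy
$$\sum_i\phi_\theta(n_i/m)\ge\tau+2\xi\Gamma.$$

Suppose $x$ is costly because of $f$ and $B$. Draw $g_1,\dots,g_m$ independently and uniformly from $B$, and then draw sets by Lemma 3. With probability $p_i^f$ the count $n_i$ is binomial with parameters $m$ and $p_i^B$, and otherwise it is zero. By Taylor's theorem and Lemma 2(i),
$$
\mathbf E\sum_i\phi_\theta(n_i/m)\ \ge\ \langle p^f,\phi_\theta(p^B)\rangle-\frac{2a^2}{\xi m}\langle p^f,p^B\rangle\ \ge\ \tau+3\xi\Gamma-\xi It.
$$
Since $It\le\Gamma$, some tied tuple has $f(x)\ne g_1(x)=\dots=g_m(x)$.

Now fix a tied tuple and its sets. Let $b_i$ be the minimizer defining $\phi_\theta(n_i/m)$. At any point where $f\ne g_1=\dots=g_m$, Lemma 2(ii) gives
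$$
\theta\sum_{i\in\bigcup_lT_l}\ell_{-b_i}(fh_i)+\frac{1-\theta}m\sum_{l=1}^m\sum_{i\in T_l}\ell_{b_i}(g_lh_i)=\sum_i\phi_\theta(n_i/m).
$$
The left side is a convex combination of $m+1$ sums, so one of them is at least $\tau+2\xi\Gamma$. Each sum has at most $4mt$ terms. By (3), rounding its parameters to $G$ changes it by at most $\xi It\le\xi\Gamma$. The definition of support now gives
$$\hat{\mathbb P}(f\ne g_1=\dots=g_m)\le(m+1)\kappa.$$
A union bound over at most $N^{m+1}$ tuples finishes the proof. □

An energy increment argument, of the kind used for regularity lemmas [10], gives a subfamily in which every majority resembles the whole.

**Lemma 5.** *If $|L|\ge N$, then there is a $V\subseteq L$ with $n/(\xi k)\le|V|\le N$ such that $\|p^B-p^V\|\le\xi^2\sqrt t$ for every $B\subseteq V$ with $|B|\ge|V|/2$.*

*Proof.* Start with any $V$ of size $N$. Suppose the current $V$ has size at least $n/(\xi k)$, so that $k/|V|\le\xi t$, and suppose some $B$ violates the conclusion. Let $A=V\setminus B$ and $q=|A|/|V|\in(0,1/2]$. Then $p^B-p^V=q(p^B-p^A)$. The vectors are nonnegative, so (6) gives
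$$\xi^4t<q^2\|p^A-p^B\|^2\le q^2\big(\|p^A\|^2+\|p^B\|^2\big)\le6qt.$$
Thus both $A$ and $B$ have size at least $\xi^4|V|/6$. Moreover,
$$q\|p^A\|^2+(1-q)\|p^B\|^2=\|p^V\|^2+q(1-q)\|p^A-p^B\|^2>\|p^V\|^2+\xi^4t.$$
So replacing $V$ by one of $A$ and $B$ raises $\|p^V\|^2$ by more than $\xi^4t$.

By the choice of $C_\eta$, the size stays at least $n/(\xi k)$ through $\lceil5/\xi^4\rceil$ replacements. After that many we would have $\|p^V\|^2>5t$, contradicting (6). So the process stops sooner. □

**Lemma 6.** $|L|<N$.

*Proof.* Suppose not, and take $V$ from Lemma 5. Let $p=p^V$, choose $\theta$ by Lemma 2(iii), and write $\phi=\phi_\theta$.

Give each $f\in V$ the score $\langle p^f,\phi(p)\rangle$. The average score is at least $(1-9\xi)\Gamma$. By Lemma 2(i) and (6), every score lies in $[0,20It]$. Since $|V|\ge1/\xi$, the two members $f_1,f_2$ with the highest scores both score at least
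$$(1-9\xi)\Gamma-20It/|V|\ge(1-29\xi)\Gamma.$$

We claim that every $x$ with $f_1(x)\ne f_2(x)$ is costly. Split $V$ into $A$ and $B$ according to the prediction at $x$, with $q=|A|/|V|\le1/2$.

Suppose first that $q<\xi$, and let $f$ be whichever of $f_1,f_2$ lies in $A$. By Lemma 2(i) and (6),
$$
|\langle p^f,\phi(p^B)-\phi(p)\rangle|\le4Iq\,\langle p^f,p^A+p^B\rangle\le4I\Big(8qt+\frac k{|V|}\Big)\le36\xi\Gamma.
$$
Hence $\langle p^f,\phi(p^B)\rangle\ge(1-65\xi)\Gamma$.

Suppose next that $q\ge\xi$. Then $|A|\ge n/k$, so $\|p^A\|$ and $\|p\|$ are at most $\sqrt{5t}$. Also $\|p^A-p\|=\frac{1-q}q\|p^B-p\|\le\xi\sqrt t$. Therefore
$$
\begin{aligned}
\langle p^A,\phi(p^B)\rangle&\ge\langle p,\phi(p)\rangle-4I\|p^A\|\,\|p^B-p\|-4I\|p^A-p\|\,\|p\|\\
&\ge(1-27\xi)\Gamma.
\end{aligned}
$$
By averaging, some $f\in A$ has $\langle p^f,\phi(p^B)\rangle\ge(1-27\xi)\Gamma$.

In both cases the bound exceeds $\tau+3\xi\Gamma$, which proves the claim. Lemma 4 now gives $\hat{\mathbb P}(f_1\ne f_2)\le\rho$, contrary to the choice of $L$. □

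## 4 Proof of Theorem 1

Since $\Gamma\ge It\ge IC\ln(2n/k)$, we may choose $C$ so that $\Gamma$ exceeds any required constant, $u+u'\le e^\Gamma$, and
$$
12(m+1)N^{m+1}\le e^{\xi\Gamma},\qquad\text{so that}\qquad 3\rho\le e^{-(1-71\xi)\Gamma}.\tag{7}
$$

*Labels.* Each query deletes at least one member of $L$. By Lemma 6, there are at most $C_\eta n/k$ queries.

*Running time.* The number $n_0$ of sets of size at most $2ms$ satisfies
$$n_0\le(n/t)^{2ms}(1+t/n)^n\le(2n/k)^{O(t)}.$$
There are at most $n_0$ candidates. For each, finding the supporting sets takes at most $n_0|G|^{2ms}$ tests on the sample.

The certificates for a candidate form a convex set, with one coordinate for each nonempty supporting set. Positive semidefiniteness puts every coordinate in $[-1,1]$.

This convex set also contains an explicit cube. Give each nonempty supporting set probability $1/(2nn_0)$, give the remainder to $\emptyset$, and let $Y(T)$ be the probability that the random set contains $T$. Changing each coordinate of $Y$ by at most $1/(4nn_0^2)$ changes each probability, through Möbius inversion, by at most $1/(4nn_0)$. The result still comes from a distribution on supporting sets with expected size below $1$, so it is a certificate.

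Given such inner and outer bounds, the ellipsoid method finds a feasible point of a semidefinite program, optimal up to any fixed additive error, in polynomial time [12]. The total time is therefore $(2n/k)^{O(\Gamma)}$.

*Accuracy.* By (3), $\ell_b(z)$ is nonincreasing in $z$. For $i\in S^*$ the variable $yh_i(x)$ has mean at least $\mu$, so $\mathbf E\,e^{\ell_b(yh_i(x))}\le1$. Independence and Markov's inequality give, for all $T\subseteq S^*$, $b\in[-\mu,\mu]^T$ and $\lambda>0$,
$$
\mathbb P\Big(\sum_{i\in T}\ell_{b_i}(yh_i(x))\ge\lambda\Big)\le e^{-\lambda}.\tag{8}
$$

By Lemma 1, $\lceil\Gamma/I\rceil\le k$. Let $f^*$ be a candidate whose voters all lie in $S^*$. When $f^*$ errs, the sum of $\ell_0(yh_i)=I-a\,yh_i$ over its voters is at least $\Gamma$. So $f^*$ has error at most $e^{-\Gamma}$.

It follows from (8) that each event used to test whether a set $T\subseteq S^*$ supports $f^*$ has probability at most $e^{-\tau}+e^{-\Gamma}\le\kappa/2$. By the Chernoff bound, its empirical probability exceeds $\kappa$ with probability at most $e^{-u\kappa/6}$. Likewise, a candidate $g$ with $\mathbb P(g\ne f^*)>2\rho$ has $\hat{\mathbb P}(g\ne f^*)\le\rho$ with probability at most $e^{-u\rho/4}\le e^{-u\kappa/6}$.

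There are $(2n/k)^{O(t)}\le e^{O(\Gamma^2)}$ such failure events, and $u\kappa\ge e^{69\xi\Gamma}$. So with probability at least $19/20$ none occurs. Assume that this is so.

Then $Y(T)=\mathbf 1[T\subseteq S^*]$ is a certificate for $f^*$ of value $k$, and $f^*$ is kept. By maximality, some $g\in L$ has $\hat{\mathbb P}(g\ne f^*)\le\rho$. The error of $g$ is at most $2\rho+e^{-\Gamma}\le3\rho$.

By (7), the probability that $g$ errs on any of the $u'$ fresh examples is at most $2e^{-\xi\Gamma}$. If it does not err, then it survives. Every other survivor then agrees with $g$ on all of these examples, queried or not, and so is correct on all of them. The probability that some member of $L$ with error above $e^{-(1-\eta)\Gamma}$ is correct on all of them is at most $N\exp(-e^{28\xi\Gamma})$. These two probabilities add to at most $1/20$, which proves the theorem. □

## 5 A matching lower bound

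Active learning is known to be hard when there are many labelings, each differing from a common one on its own small region [6]. Our task is to realize this pattern so that every labeling has an exactly independent set of base classifiers.

Let $P=P_\mu^n$. The functions
$$\chi_T(z)=\prod_{i\in T}\frac{z_i-\mu}{\sqrt{1-\mu^2}},\qquad T\subseteq[n],$$
form an orthonormal basis under $P$.

**Lemma 7.** *Let $S_1,\dots,S_M\subseteq[n]$ have size at least $k$, and let $Q$ be a distribution on $\{-1,1\}^n$. Put*
$$\alpha_T=\mathbf E_Q\chi_T(z),\qquad\bar\alpha_T=\mathbf E_Q\chi_T(-z),\qquad\nu(T)=|\{j:T\subseteq S_j\}|,$$
$$w=\sum_{T:\,\nu(T)\ge1}\big((\nu(T)-1)\alpha_T+\bar\alpha_T\big)\chi_T.$$
*If $\epsilon>0$ and $2\epsilon\|w\|_\infty\le1$, then error $\epsilon$ requires $M/2-1$ labels.*

*Proof.* A point is $x=(\sigma,j,z)$, with $\sigma\in\{-1,1\}$, $j\in\{0,\dots,M\}$ and $z\in\{-1,1\}^n$. Let $h_i(x)=\sigma z_i$. The sign $\sigma$ is uniform and independent of $(j,z)$, which is distributed as follows.

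- The pair $(0,z)$ has probability $(1-2\epsilon w(z))P(z)$.
- Each $j\ge1$ has probability $2\epsilon$. Given $j$, the coordinates in $S_j$ follow the marginal of $Q$, and the others are drawn independently from $P_\mu$.

These probabilities are nonnegative. They sum to one because $\mathbf E_Pw=M$.

For $l\in[M]$, let $y_l(x)=-\sigma$ if $j=l$, and $y_l(x)=\sigma$ otherwise. Write $h=(h_1,\dots,h_n)$. For nonempty $T\subseteq S_l$, summing over the values of $j$ gives
$$
\mathbf E\,\chi_T(y_lh)=-2\epsilon\big((\nu(T)-1)\alpha_T+\bar\alpha_T\big)+2\epsilon\sum_{j\in[M]\setminus\{l\}}\mathbf 1[T\subseteq S_j]\,\alpha_T+2\epsilon\bar\alpha_T=0.
$$
So the variables $y_lh_i$, $i\in S_l$, are independent with mean $\mu$. The pool is thus $(k,\gamma)$-diverse for each of the $M$ labelings, and the distribution of $x$ is the same for all of them.

Take a learner with budget $d$, and fix its random bits and its unlabeled sample. Run it with every query answered by $\sigma$. Its queries touch at most $d$ values of $j$. For every untouched $l$, this is also its run on $y_l$. Two different labelings disagree with probability $4\epsilon$, so the output of this run has error at most $\epsilon$ for at most one of them. The learner therefore succeeds for at most $d+1$ values of $l$. Averaging gives $(d+1)/M\ge1/2$. □

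*Proof of Theorem 2.* Let $\zeta=\eta/20$, and let $(p,b)$ attain the minimum in (4). Let $W=\{i:p_i>1-\zeta\}$, and raise $p_i$ to $1$ for $i\in W$. Both sums in (4) are now at most $(1-\zeta)^{-2}\Gamma\le(1+3\zeta)\Gamma$. By Lemma 1, there is a constant integer $r\ge3$ with
$$\sum_{i\notin W}p_i^r\le(1-\zeta)^{r-2}\Gamma/I\le\zeta\Gamma/2.$$

*Choosing the sets and $Q$.* Form $S_1,\dots,S_M$ by putting each $i$ in each set independently with probability $p_i$. Independently draw $z$ from $\prod_iP_{b_i}$. The *bad events* are:

- $\sum_{i\in S_j\cap S_l}\ell_{b_i}(z_i)>(1+4\zeta)\Gamma$, for a given pair $j\ne l$;
- $\sum_{i\in S_j}\ell_{-b_i}(-z_i)>(1+4\zeta)\Gamma$, for a given $j$;
- a given $r$ of the sets have more than $\zeta\Gamma$ common elements outside $W$.

Each says that a sum of independent variables, bounded by a constant, exceeds its mean by at least $\zeta\Gamma/2$. The variance is $O(\Gamma)$ in each case. For the first two, this follows from $\ell_b(z)^2\le2D(b)/(1-\mu)^2$, a consequence of (3). For the third, the variance is at most the mean. By Bernstein's inequality, each bad event has probability at most $e^{-c_1\Gamma}$ for a constant $c_1>0$.

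A sum of independent Bernoulli variables with integer mean $k$ is at least $k$ with probability at least $1/2$ [13]. Raising some $p_i$ preserves this. So conditioning every $S_j$ to have size at least $k$ multiplies the probability of each bad event by at most $2^r$.

Take $M=\lfloor e^{c_2\Gamma}\rfloor$, where $c_2=\min\{c_1,\zeta\}/(2r)$. There are at most $3M^r$ bad events, so for large $\Gamma$ their total conditional probability is at most $1/2$. We can therefore fix sets of size at least $k$ for which, with probability at least $1/2$ over $z$, no bad event occurs. In particular, none of the third kind occurs. Let $Q$ be the distribution of $z$ given that no bad event occurs.

*Bounding the marginals.* For $U\subseteq[n]$, let
$$F_U=\sum_{T\subseteq U}\alpha_T\chi_T,\qquad\bar F_U=\sum_{T\subseteq U}\bar\alpha_T\chi_T.$$
These are the densities, relative to $P_\mu^U$, of $z_U$ and $-z_U$ under $Q$. With $\Lambda=2e^{(1+4\zeta)\Gamma}$, we have
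$$
0\le F_U\le\Lambda\ \text{ if }\nu(U)\ge2,\qquad 0\le\bar F_U\le\Lambda\ \text{ if }\nu(U)\ge1.\tag{9}
$$
Indeed, for $U=S_j\cap S_l$, the density $F_U$ is at most $2\exp(\sum_{i\in U}\ell_{b_i}(z_i))$, and it vanishes where the exponent exceeds $(1+4\zeta)\Gamma$. The second kind of bad event gives the same bound for $\bar F_{S_j}$. Densities on smaller sets are conditional expectations of these.

*Bounding $w$.* Write $S_J=\bigcap_{j\in J}S_j$, and consider the truncated inclusion–exclusion sum
$$w'=\sum_{2\le|J|<r}(-1)^{|J|}F_{S_J}-\sum_{1\le|J|<r}(-1)^{|J|}\bar F_{S_J}.$$
By (9), $\|w'\|_\infty\le2M^r\Lambda$.

For $\nu\ge1$, we have $\sum_{i\ge2}(-1)^i\binom\nu i=\nu-1$ and $\sum_{i\ge1}(-1)^i\binom\nu i=-1$. Hence $w$ and $w'$ have the same coefficient of $\chi_T$ whenever $\nu(T)<r$. For the remaining $T$, the multipliers of $\alpha_T\chi_T$ and $\bar\alpha_T\chi_T$ in $w-w'$ depend only on $\nu(T)$, and are at most $2M^r$ in absolute value.

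Every $S_j$ contains $W$, so $\nu(T)=\nu(T\setminus W)$. Group the remaining terms according to $U=T\setminus W$. The sum
$$\sum_{T:\,T\setminus W=U}\alpha_T\chi_T=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}F_{W\cup U'}$$
is at most $2^{|U|}\Lambda$ in absolute value by (9), and so is its analogue with $\bar\alpha_T$. Each such $U$ lies in one of the at most $M^r$ sets $S_J\setminus W$ with $|J|=r$. These have size at most $\zeta\Gamma$, so $\sum_U2^{|U|}\le M^r3^{\zeta\Gamma}$. Altogether, for large $\Gamma$,
$$
\|w\|_\infty\le2M^r\Lambda+4M^{2r}3^{\zeta\Gamma}\Lambda\le12e^{(1+7\zeta)\Gamma}\le\tfrac12e^{(1+\eta)\Gamma}.
$$
By Lemma 7, error $e^{-(1+\eta)\Gamma}$ requires $M/2-1\ge e^{c_2\Gamma/2}$ labels. □

The same lemma gives information on both sides of the threshold.

**Theorem 3.** *Fix $\gamma\in(0,1/2)$.*

*(i) Any error $0<\epsilon\le k/(2n)$ requires $\lfloor n/k\rfloor/2-1$ labels.*

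*(ii) Fix $c_0>0$ and $\eta\in(0,1)$. If $k$ and $n/k$ both exceed a sufficiently large constant, then error $\epsilon=e^{-c_0k}$ requires $\epsilon^{-(1-\eta)}$ labels.*

*Proof.* Take $Q=P_{-\mu}^n$, so that $\bar\alpha_T=0$ for $T\ne\emptyset$. For (i), use $M=\lfloor n/k\rfloor$ disjoint sets of size $k$. Then $w$ is the constant $M$, and Lemma 7 applies.

For (ii), let $K=(1+\mu)/(1-\mu)$, so that $|\alpha_T\chi_T|\le K^{|T|}$. Choose $\delta\in(0,1)$ with $\delta\ln(eK/\delta)\le\eta c_0/2$, and let $M=\lfloor\epsilon^{-(1-\eta/2)}/2\rfloor$.

Two uniformly random $k$-sets share more than $\delta k$ elements with probability at most $2^k(k/n)^{\delta k}$. When $n/k$ is large, a union bound therefore gives $M$ sets of size $k$ with all pairwise intersections at most $\delta k$. Only sets $T$ of size at most $\delta k$ then contribute to $w$, so
$$\|w\|_\infty\le M\sum_{i\le\delta k}\binom kiK^i\le M(eK/\delta)^{\delta k}\le\frac1{2\epsilon}.$$
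Lemma 7 applies, and $M/2-1\ge\epsilon^{-(1-\eta)}$ for large $k$. □

We can now see why a margin does not suffice for Theorem 1. Let $k/n\le2^{-8}$ and $2^{-k/2}\le\epsilon\le1/10$. The same union bound gives $M=\lfloor1/(2\epsilon)\rfloor$ sets of size $k$ with pairwise intersections at most $k/4$. Use the points and labelings of Lemma 7, giving each $j\ge1$ probability $2\epsilon$ and $j=0$ the rest. This time, let $z_i=-1$ exactly when $j\ge1$ and $i\in S_j$.

Under $y_l$, the uniform vote over $S_l$ has margin at least $1/2$ at every point. Yet the last paragraph of the proof of Lemma 7 shows that $\Omega(1/\epsilon)$ labels are needed.

## 6 The value of the exponent

**Theorem 4.** *The bounds (2) hold for all $\gamma\in(0,1/2)$. If $\gamma\le3/8$, then*
$$\Gamma=\min_{b\in[-\mu,\mu]}\max\Big\{kD(-b),\ \frac{k^2}nD(b)\Big\}.$$

*Proof.* For a minimizer in (4), the Cauchy–Schwarz inequality and (3) give
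$$2\mu k=\sum_ip_i(\mu+b_i)+\sum_ip_i(\mu-b_i)\le\sqrt{2k\Gamma}+\sqrt{2n\Gamma}.$$
This is the lower bound in (2). For the upper bound, take $p_i=k/n$ and $b_i=\mu(\sqrt k-\sqrt n)/(\sqrt k+\sqrt n)$, and use $D(b)\le(\mu-b)^2/(2(1-\mu^2))$.

Now let $\gamma\le3/8$ and $\theta>0$. We show that $p\phi_\theta(p)$ is convex. By (5) and the identity $p\,d\omega/dp=\omega(1-\omega)$, its second derivative is
$$(1-\theta)\big(2\Delta(\omega)+\omega(1-\omega)\Delta'(\omega)\big).$$
Let $v(\omega)=1-b_\omega^2$. Then $|(\ln v)'|\le4a\mu\le3$, so
$$
\begin{aligned}
2\Delta(\omega)&=8a^2\int_\omega^1(1-\lambda)v(\lambda)\,d\lambda\\
&\ge8a^2v(\omega)\int_\omega^1(1-\lambda)\big(1-3(\lambda-\omega)\big)\,d\lambda\\
&=4a^2v(\omega)\,\omega(1-\omega)^2=-\omega(1-\omega)\Delta'(\omega).
\end{aligned}
$$
This proves convexity. For a minimizer in (4), Jensen's inequality now gives
$$\Gamma\ge\sum_ip_i\phi_\theta(p_i)\ge k\phi_\theta(k/n).$$
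The same bound is trivial for $\theta=0$. Maximizing over $\theta$ and applying the minimax theorem shows that $\Gamma$ is at least the stated value. Constant $p$ and $b$ give the reverse inequality. □

## 7 Conclusion

For fixed $\gamma$, and $k^2/n$ large compared with $\log(2n/k)$, we have located the point at which diversity stops substituting for labels. Up to the exponent $\Gamma$, order $n/k$ labels are enough. Any fixed relative improvement on $\Gamma$ needs a number of labels exponential in $k^2/n$.

The proof of Theorem 1 uses diversity only through the tail bound (8). The theorem therefore also holds when the variables $yh_i(x)$, $i\in S^*$, are negatively associated. It holds as well when they are independent, with advantage at least $\gamma$, conditionally on a hidden variable such as the difficulty of the example. The latter allows positive correlation between errors.

Several questions remain. Our running time is polynomial in $1/\epsilon$ when $k/n$ is bounded below, but only quasi-polynomial in general, and we do not know whether this is necessary. The constant $C_\eta$ is very large, and the algorithm needs to know $k$ and $\gamma$. Finally, Theorems 2 and 3 do not determine the exact power of $1/\epsilon$ needed just beyond the threshold.
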